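# The Optimal Cost of Sampling Oracles for Model-Free Robust Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free robust reinforcement learning relies on low-bias estimates of a worst-case expectation from nominal samples. Robust Halpern Iteration (RHI), due to Roch, Atia and Wang, reduces average-reward learning to a Lipschitz sampling oracle with bias $\varepsilon$. They propose an oracle of cost $\varepsilon^{-o(1)}$ for KL and $\chi^2$ uncertainty sets.

We determine the optimal cost of any such oracle on a typical transition law with $S$ successors. Let $\Delta=\max\{\varepsilon,b^{-S}\}$, where $b\in(1,2]$ is an explicit function of the radius that comes from a random subset-sum problem. The optimal cost is $\Delta^{-2}$ for KL sets and $(\varepsilon\Delta)^{-1}$ for $\chi^2$ sets. If block sizes may be random and the Lipschitz condition is required only in mean square, it is $\Delta^{-1}$ for both. These bounds are tight up to an arbitrarily small change of exponent and factors polynomial in $S$ and $\log(1/\varepsilon)$.

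Hence, with $O(\log(1/\varepsilon))$ states, no oracle brings RHI below $\varepsilon^{-4+o(1)}$ samples, or below $\varepsilon^{-3+o(1)}$ in the relaxed model.

## 1 Introduction

Robust reinforcement learning (RL) optimizes a policy against the worst transition kernel near a nominal one. The learner samples only the nominal kernel, and the robust Bellman operator depends on that kernel nonlinearly, so the plug-in estimate is biased. Model-free algorithms combine many small batches, and averaging does not remove this bias.

Roch, Atia and Wang [1] isolate the difficulty in a black-box oracle, R-SAMPLE. Given an $L$-Lipschitz oracle with bias of order $\varepsilon$ and $N$ samples per call, their Theorem 4.5 bounds the sample complexity of RHI by

$$\tilde O\big(SA\mathcal H^2\varepsilon^{-2}\cdot L^2N\big),\tag{1}$$

where $A$ is the number of actions and $\mathcal H$ is the robust optimal bias span. Their Theorems 5.3 and 5.4 assert that a $K$-order multi-level Monte-Carlo (MLMC) estimator achieves $L^2N=\varepsilon^{-o(1)}$ for KL and $\chi^2$ sets. They leave the removal of this factor open. We ask how small $L^2N$ can be over all oracles, and make three contributions.

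**A lower bound on typical kernels.** Every oracle that works on even a fixed small fraction of the simplex has cost at least as in Table 1. In particular, the two theorems just cited cannot hold with constants polynomial in $S$ and the inverse of the least transition probability. Section 6.1 locates the gap in their proof.

**Matching oracles.** Every entry of Table 1 is attained. With fixed block sizes, the plug-in estimator is optimal for $\chi^2$ sets at every accuracy, and for KL sets once $S\ge\log_b(1/\varepsilon)$. Below that threshold, we give a KL oracle whose cost is polylogarithmic in $1/\varepsilon$.

**The exact base of the exponential.** The support function is singular wherever some set of successors has a critical probability. There are exponentially many such sets, so a typical kernel lies exponentially close to a singularity. The distance is $b^{-S+o(S)}$, and it governs all four entries.

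| Oracle | KL | $\chi^2$ | Both, when $S=\lceil\log_b(1/\varepsilon)\rceil$ |
|---|---|---|---|
| Block (the model of [1]) | $\Delta^{-2}$ | $(\varepsilon\Delta)^{-1}$ | $\varepsilon^{-2}$ |
| Mean-square | $\Delta^{-1}$ | $\Delta^{-1}$ | $\varepsilon^{-1}$ |

*Table 1. The optimal cost $\Lambda(\varepsilon,\Delta)$, with $\Delta=\max\{\varepsilon,b^{-S}\}$.*

## 2 Preliminaries and Problem Formulation

**Robust support functions.** An oracle treats one state-action pair at a time. We therefore fix one nominal row $P$, a distribution on $[S]=\{1,\dots,S\}$, and a radius $\rho>0$. For $D\in\{\mathrm{KL},\chi^2\}$, let

$$\sigma_P(h)=\min\{\mathbb E_Qh: D(Q\|P)\le\rho\},\qquad 
\theta=\begin{cases}e^{-\rho}&\text{for KL},\\ 1/(1+\rho)&\text{for }\chi^2.\end{cases}$$

Here $\chi^2(Q\|P)=\sum_iQ(i)^2/P(i)-1$. We use the standard dual formulas [2, 3]:

$$\sigma_P(h)=\sup_{\beta>0}-\frac1\beta\log\frac{\mathbb E_Pe^{-\beta h}}{\theta}\qquad(\mathrm{KL}),\tag{2}$$

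$$\sigma_P(h)=\max_{\alpha\in\mathbb R}\Big\{\alpha-\sqrt{\mathbb E_P(\alpha-h)_+^2/\theta}\Big\}\qquad(\chi^2).\tag{3}$$

The objectives are concave in $1/\beta$ and in $\alpha$, respectively.

Let $\mathsf{sp}(h)=\max h-\min h$ and $\mathcal V=\{h:h(1)=0,\ \mathsf{sp}(h)\le1\}$. On $\mathcal V$, each $\sigma_P$ is $1$-Lipschitz for $\mathsf{sp}$. Other span bounds amount to rescaling $\varepsilon$.

**Sampling oracles.** An oracle draws $\tau\ge1$ independent samples from $P$, where $\tau$ is a stopping time, and returns a function $F:\mathcal V\to\mathbb R$ with $F(0)=0$. It may use independent randomness and may depend on $S,\rho,\varepsilon$. It is *accurate at $P$* if

$$|\mathbb E_PF(h)-\sigma_P(h)|\le\varepsilon\quad\text{for all }h\in\mathcal V.$$

**Definition 2.1.** Let $L,N\ge1$.

1. A *block oracle* always satisfies $\tau\le N$ and $|F(h)-F(h')|\le L\,\mathsf{sp}(h-h')$. It *serves* $P$ if it is accurate at $P$.
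2. A *mean-square oracle* serves $P$ if it is accurate at $P$, $\mathbb E_P\tau\le N$, and $\mathbb E_P|F(h)-F(h')|^2\le L^2\mathsf{sp}(h-h')^2$ for all $h,h'\in\mathcal V$.

In both cases the *cost* is $L^2N$.

An oracle satisfying Assumption 4.3 of [1], as formalized in their Appendix E, becomes a block oracle after subtracting its value at $0$. Mean-square oracles form a larger class, which also accommodates randomized and truncated MLMC.

**Problem formulation.** Let $\mu$ be the uniform probability measure on the simplex. For $\varphi\in(0,1)$, let $W_\varphi(S,\varepsilon)$ be the infimal cost of an oracle of a given type that serves every row in some set of measure at least $\varphi$. The oracle's designer chooses this set, so a lower bound cannot rely on a few exceptional rows.

Throughout, $\varepsilon\in(0,1/2]$. The constants $c,C,S_0$ and those in $O(\cdot)$ depend only on $\rho$ and, where present, on $\varphi$ and a slack parameter $\kappa$.

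## 3 Singularities of Robust Support Functions

The conditional law $P(\cdot\mid B)$ lies in the uncertainty set exactly when $P(B)\ge\theta$. At this threshold the adversary becomes able to confine the next state to $B$. Define the *subset-sum gap*

$$d(P)=\min_{B\subseteq[S]}|P(B)-\theta|.$$

Let $X$ be a standard exponential variable. Define $\lambda\in\mathbb R$ and $b$ by

$$\mathbb E\frac{X}{1+e^{\lambda X}}=\theta,\qquad \log b=\lambda\theta+\mathbb E\log(1+e^{-\lambda X}).\tag{4}$$

The first equation has a unique solution. The second says that $\log b$ is the expected binary entropy of $1/(1+e^{\lambda X})$. Thus $1<b\le2$, with $b=2$ at $\theta=1/2$.

In Sections 3 and 4 and Appendices A to C, put $p=S^{-3}$. Let $E_s$ be the set of rows $P$ with $\min_iP(i)\ge2p$ for which some $B$ satisfies

$$1,3\in B,\qquad 2\notin B,\qquad P(B)-\theta\in[s,2s].\tag{5}$$

**Lemma 3.1.** Fix $\kappa\in(0,1)$ and let $S\to\infty$. Then:

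(a) $\mu\{d(P)\ge b^{-(1+\kappa)S}\}\to1$.

(b) $\mu(E_s)\to1$ uniformly over $b^{-(1-\kappa)S}\le s\le S^{-7}$.

For $P\in E_s$ and $B$ as in (5), define

$$P_x=P+x(e_2-e_1),\qquad h_{\delta,y}=\delta\mathbf 1_{\{3\}}+y\mathbf 1_{B^c},\qquad \ell=\log(1/s).$$

The next lemma exhibits three failures of smoothness along this line.

**Lemma 3.2.** Let $S\ge S_0$, $s\le S^{-7}$ and $P\in E_s$.

(a) For KL, $\sigma_{P_x}(h_{0,1})$ is zero for $-p\le x\le0$ and at least $cs/\ell$ for $3s\le x\le p$.

(b) For $\chi^2$, there is $\delta\in(0,1/4]$ such that $\sigma_{P_x}(h_{\delta,1})-\sigma_{P_x}(h_{\delta,1/2})$ is zero for $-s/20\le x\le0$ and at least $cx^2/s$ for $0\le x\le s/20$.

(c) For either divergence, let $G(x)=\sigma_{P_x}(h_{\sqrt s,1})-\sigma_{P_x}(h_{0,1})$. Then $G(0)-G(x)\ge s$ for $-p\le x\le-Cs\ell^2/p$.

The proofs are in Appendices A and B.

## 4 Lower Bounds for R-SAMPLE

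### 4.1 Challenges and Hardness

**The oracle may abandon most rows.** A single singularity gives no lower bound on $W_\varphi$, since the designer can exclude its neighborhood. Lemma 3.1 removes this option: most served rows have a singularity at a prescribed small distance, in a direction fixed in advance.

**Extrapolation may have any order.** We must rule out every way of combining the samples. The mean of a bounded $N$-sample statistic is close to a polynomial of fixed degree on intervals much shorter than $N^{-1/2}$. If it nearly vanishes at enough nearby served rows, it nearly vanishes at the next one. Parts (a) and (b) of Lemma 3.2 contradict this.

**Random block sizes escape that argument.** For mean-square oracles we use part (c). Two value vectors at distance $\sqrt s$ give a difference estimator with second moment at most $L^2s$. Its mean must nevertheless move by about $s$ when the row moves by about $s$.

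### 4.2 Main Lower Bound

**Theorem 4.1.** Fix $\rho>0$ and $\kappa,\varphi\in(0,1)$. For all $S\ge S_0$ and $\varepsilon\in(0,1/2]$, in each of the four cases of Table 1,

$$W_\varphi(S,\varepsilon)\ge S^{-C}\Lambda(\varepsilon,\Delta)^{1-\kappa},\qquad \Delta=\max\{\varepsilon,b^{-S}\}.$$

The proof, in Appendix C, uses only rows with all entries at least $2S^{-3}$. The theorem bounds the factor $L^2N$ in (1). It also bounds the number of samples that RHI actually draws, within the irreducibility assumption of [1].

**Corollary 4.2.** Let $\theta>1/2$ and $S=\lceil\log_b(1/\varepsilon)\rceil$. Any given rows on $[S]$ occur in a robust MDP with $S+1$ states and $\mathcal H=O(S)$ that is irreducible under every policy and admissible kernel. Run RHI on this MDP with an oracle that serves a set of measure $\varphi$. As $\varepsilon\to0$:

1. With a block oracle of fixed block size, RHI draws at least $\varepsilon^{-4+o(1)}$ samples from each given row.
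2. With a mean-square oracle, it draws at least $\varepsilon^{-3+o(1)}$ samples in expectation for some served row.

**Remark 4.3.** Requiring accuracy only at the optimal bias would not help an oracle that must handle all rewards. Every $h$ with $\mathsf{sp}(h)\le1/2$ solves the robust Bellman equation for the reward $r(i,a)=\frac12+h(i)-\sigma_{i,a}(h)\in[0,1]$.

## 5 Design of Optimal Oracles

Let $\hat P_n$ be the empirical law of the first $n$ samples. We use three estimators.

**Plug-in.** Set $F(h)=\sigma_{\hat P_N}(h)$. This is a block oracle with $L=1$.

**Extrapolation on quadratic levels.** For $j=1,\dots,K$, put $n_j=\lfloor N/j^2\rfloor$ and $y_j=N/n_j$. Set

$$F(h)=\sum_{j=1}^Kw_j\,\sigma_{\hat P_{n_j}}(h),\qquad w_j=\prod_{i\ne j}\frac{y_i}{y_i-y_j}.\tag{6}$$

This differs from the $K$-order estimator of [1] in two ways. The dual variable is optimized before extrapolating, and the ratio of the largest level to the smallest is about $K^2$ instead of $2^K$.

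**Randomized levels.** Independently of the samples, draw $T\in\{0,\dots,J\}$ with $\Pr(T\ge j)=2^{-j}$. Set

$$F(h)=\sigma_{\hat P_1}(h)+\sum_{j=1}^T2^j\big(\sigma_{\hat P_{2^j}}(h)-\sigma_{\hat P_{2^{j-1}}}(h)\big).\tag{7}$$

This is a standard truncated MLMC estimator [4, 5]. What we add is its sharp mean-square Lipschitz constant.

**Theorem 5.1.** Let $p\in(0,1/4]$ and $d\in[0,1]$. In each case of Table 1, one of these oracles serves every row with $\min_iP(i)\ge2p$ and $d(P)\ge d$, at cost at most

$$\big(p^{-1}\log(2/\varepsilon)\big)^C\,\Lambda\big(\varepsilon,\max\{\varepsilon,d\}\big).$$

The proof is in Appendix D. Take $p=S^{-3}$ and $d=b^{-(1+\kappa)S}$. By Lemma 3.1, the served rows have measure tending to one. Together with Theorem 4.1, this gives our main result.

**Theorem 5.2.** Fix $\rho>0$ and $\kappa,\varphi\in(0,1)$. For all $S\ge S_0$ and $\varepsilon\in(0,1/2]$, with $\Delta=\max\{\varepsilon,b^{-S}\}$,

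$$S^{-C}\Lambda(\varepsilon,\Delta)^{1-\kappa}\ \le\ W_\varphi(S,\varepsilon)\ \le\ \big(S\log(2/\varepsilon)\big)^C\Lambda(\varepsilon,\Delta)^{1+\kappa}.$$

## 6 Related Works and Comparison

### 6.1 Comparison with Prior Results

**The $K$-order estimator.** Appendix F of [1] bounds the bias $|\mathbb E\tilde g(\alpha)-g(\alpha)|$ of an extrapolated dual objective for each fixed $\alpha$. Step (iii) of the KL argument then uses this bound for $\mathbb E\max_\alpha|\tilde g(\alpha)-g(\alpha)|$. That quantity includes sampling fluctuations, which extrapolation does not cancel. The $\chi^2$ argument passes to a maximum in the same way. It also assumes a uniform lower bound on variance, which cannot hold over all its dual vectors because some of them make the shifted value constant.

Theorem 4.1 shows that no other construction closes this gap. For KL, a cost of $\varepsilon^{-o(1)}$ requires a prefactor exponential in $S$. For $\chi^2$, it is impossible even for a fixed large $S$.

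**Earlier lower bounds.** The closest work is by Levy, Carmon, Duchi and Sidford [5]. They show that the $\chi^2$ plug-in has worst-case bias $N^{-1/2}$ up to logarithms, and that their MLMC gradient estimator lacks a good second-moment bound for this objective. Duchi and Namkoong [3] use the threshold $P(B)=\theta$ on a two-point space to bound minimax estimation error. Jiao, Han and Weissman [6] characterize the worst-case bias of jackknife and bootstrap corrections in the binomial model. These results concern particular estimators or specially chosen distributions. Ours apply to every oracle on typical rows and identify the exponential dependence on $S$.

**Earlier upper bounds.** Wang, Si, Blanchet and Zhou [7] analyze variance-reduced KL-robust Q-learning for a small radius. Chen, Wang and Si [8] and Lu, Chen and Si [9] obtain model-based average-reward guarantees, with divergence radii limited in terms of the least transition probability. In that regime no proper subset of the support reaches $\theta$, so our obstruction is absent.

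### 6.2 Other Related Work

RHI extends the anchored method of Lee, Bravo and Cominetti [10], whose non-robust oracle has cost one. Yang, Chen and Chi [11] determine the minimax complexity of robust average-reward RL for total variation sets, using model-based methods.

Exponentially small subset-sum gaps are classical [12, 13]. The entropy in (4) corresponds to the saddle-point count of Sasamoto, Toyoizumi and Nishimori [14]. We prove the version needed for normalized weights. The device of reserving some coordinates to hit a well-spread set of sums also appears in [15].

Our mean-square lower bound uses the Hellinger form of the Hammersley–Chapman–Robbins inequality. The levels in (6) follow the idea of well-conditioned extrapolation nodes in [16].

## 7 Conclusion

On typical rows, the cost of the oracle behind RHI is governed by the distance from $\theta$ to the nearest subset sum. It grows exponentially with the number of successors until it reaches $\varepsilon^{-2}$ for block oracles or $\varepsilon^{-1}$ for mean-square oracles. Better oracle design therefore cannot give RHI an $\varepsilon^{-2-o(1)}$ rate with polynomial dependence on $S$.

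**Limitations and future work.** Our lower bounds concern oracles and the algorithms that require them. They do not cover every model-free method, since a method may retain other statistics between calls or vary its accuracy during the run. Our upper bounds also concern the oracle only, and none of our proofs uses (1). We fix the radius and do not optimize the polynomial factors in $S$.

## References

[1] Z. Roch, G. Atia, Y. Wang. Model-free robust average-reward reinforcement learning with sample complexity analysis. ICML 2026; arXiv:2505.12462.

[2] G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.

[3] J. Duchi, H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*, 2021.

[4] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.

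[5] D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. NeurIPS 2020.

[6] J. Jiao, Y. Han, T. Weissman. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

[7] S. Wang, N. Si, J. Blanchet, Z. Zhou. Sample complexity of variance-reduced distributionally robust Q-learning. arXiv:2305.18420.

[8] Z. Chen, S. Wang, N. Si. Sample complexity of distributionally robust average-reward reinforcement learning. NeurIPS 2025.

[9] C. Lu, Z. Chen, N. Si. Distributionally robust average-reward reinforcement learning: finite-sample guarantees under weak communication. arXiv:2609.32727.

[10] J. Lee, M. Bravo, R. Cominetti. Near-optimal sample complexity for MDPs via anchoring. ICML 2025.

[11] Y. Yang, Y. Chen, Y. Chi. Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545.

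[12] G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms*, 1998.

[13] C. Borgs, J. Chayes, B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms*, 2001.

[14] T. Sasamoto, T. Toyoizumi, H. Nishimori. Statistical mechanics of an NP-complete problem: subset sum. arXiv:cond-mat/0106125.

[15] X. Chen, Y. Jin, T. Randolph, R. Servedio. Average-case subset balancing problems. arXiv:2110.14607.

[16] G. H. Low, V. Kliuchnikov, N. Wiebe. Well-conditioned multiproduct Hamiltonian simulation. Preprint, 2019.

## Appendix A. Proof of Lemma 3.1

Write $P(i)=X_i/T$, with independent standard exponentials $X_i$ and $T=\sum_iX_i$. Given $X$, draw independent bits $\xi_i$ with means $1/(1+e^{\lambda X_i})$. Their conditional law is

$$\pi_X(\xi)=\prod_i\frac{e^{-\lambda\xi_iX_i}}{1+e^{-\lambda X_i}}.$$

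The pairs $(X_i,\xi_i)$ are i.i.d., and $\mathbb E\,\xi_iX_i=\theta$.

**(a)** Put $s=b^{-(1+\kappa)S}$. Apply the law of large numbers to $T$ and to $\sum_i\log(1+e^{-\lambda X_i})$. With probability tending to one, $T\le2S$ and every $B$ with $|P(B)-\theta|\le s$ has $\pi_X(\mathbf 1_B)\ge b^{-(1+\kappa/2)S}$. Therefore

$$\mu\{d(P)\le s\}\le o(1)+b^{(1+\kappa/2)S}\Pr\Big(\Big|\sum_i(\xi_i-\theta)X_i\Big|\le2Ss\Big).$$

The first summand $(\xi_1-\theta)X_1$ has density at most $1/\min(\theta,1-\theta)$. So the last probability is $O(Ss)$, and the bound tends to zero.

**(b)** All $o(\cdot)$ terms below are uniform in $s$. Split $\{4,\dots,S\}$ into a set $J$ of size $m=\lfloor\kappa S/2\rfloor$ and its complement $I$. Restrict $\xi$ and $\pi_X$ to $I$, and put $Y=\sum_{i\in I}\xi_iX_i$.

*Step 1: the sums over $I$ are spread out.* Let $(\xi',Y')$ be a conditionally independent copy given $X$. The number $k$ of indices with $\xi_i\ne\xi_i'$ is binomial with a fixed positive success probability. Given these indices, $Y-Y'$ is a sum of $k$ i.i.d. variables with a fixed bounded density $f$.

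We have $\|f^{*k}\|_\infty\le\|f\|_\infty$ for $k\ge1$. Also $\|f^{*k}\|_\infty\le\int|\hat f|^k\to0$ by dominated convergence, since $\hat f\in L^2$ and $|\hat f|<1$ away from zero. Hence

$$\Pr(\xi\ne\xi',\ |Y-Y'|\le s)=o(s).$$

Put $\zeta=\kappa\min(\theta,1-\theta)/8$. Call $\xi$ *typical* if

$$\pi_X(\xi)\le b^{-(1-3\kappa/4)S}\quad\text{and}\quad \big|Y-\theta|I|\big|\le\zeta S.$$

By the law of large numbers, $\xi$ is typical with probability tending to one. By Markov's inequality, with probability tending to one over $X_I$, the typical vectors have $\pi_X$-mass at least $1/2$ and

$$\Pr(\xi,\xi'\text{ typical},\ |Y-Y'|\le s\mid X_I)\le b^{-(1-3\kappa/4)S}+o(s)=o(s).$$

Partition $\mathbb R$ into cells of length $s$. Let $U$ be the union of the cells containing $Y$ for some typical $\xi$. By Cauchy–Schwarz, the displayed probability is at least $s/(4|U|)$. Thus $|U|\to\infty$ in probability.

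*Step 2: the sums over $J$ hit the target.* Condition on $X_1,X_2,X_3,X_I$ and $T_J=\sum_{j\in J}X_j$. This fixes

$$z=(\theta+3s/2)T-X_1-X_3.$$

The set $z-U$ lies within $\zeta S+o(S)$ of $\theta\kappa S/2$, and $T_J=\kappa S/2+o(S)$. So $z-U\subseteq[0,T_J]$ with probability tending to one.

The $m-1$ proper partial sums of $X_J$ are the order statistics of independent uniform points in $[0,T_J]$. They all miss $z-U$ with probability $(1-|U|/T_J)^{m-1}$, which tends to zero.

Suppose the partial sum over $J'\subseteq J$ hits $z-U$. For a suitable typical $\xi$, the set $B=\{1,3\}\cup\{i\in I:\xi_i=1\}\cup J'$ satisfies

$$|P(B)-\theta-3s/2|\le s/T\le s/2.$$

This is (5). Finally, $\mu\{\min_iP(i)\ge2p\}=(1-2Sp)^{S-1}\to1$. ∎

## Appendix B. Proof of Lemma 3.2

Write $u=P(B)-\theta\in[s,2s]$, so that $P_x(B)=\theta+u-x$. For $|x|\le p$, all entries of $P_x$ are at least $p$. For $x\le0$, the law $P_x(\cdot\mid B)$ is feasible, so $\sigma_{P_x}(h_{0,1})=0$ for both divergences.

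**(a)** If $x\ge3s$, then $P_x(B)\le\theta-s$. Take $\beta=\log(2/s)$ in (2). The expectation is at most $\theta-s/2$, so $\sigma_{P_x}(h_{0,1})\ge s/(2\beta)$.

**(b)** For $|x|\le s/20$, put

$$z=P_x(B),\quad m=\frac{P(3)}z,\quad \nu=\frac z\theta-1,\quad v=\delta^2m(1-m),\quad w=\sqrt{\frac{m(1-m)}\nu}.$$

Let $g_y$ be the objective (3) for $h_{\delta,y}$. For $\alpha\ge\delta$,

$$g_y(\alpha)\le g(\alpha):=\alpha-\sqrt{(1+\nu)\big((\alpha-\delta m)^2+v\big)},$$

with equality when $\alpha\le y$. The function $g$ is maximized at $\alpha_x=\delta(m+w)$.

We have $z-\theta\in[0.95s,2.05s]$, $z-P(3)\ge p$, and $s/p^2\le1/S$. For large $S$ it follows that $w\ge2$ and

$$\frac{d\log w}{dx}=\frac12\Big(\frac1{z-\theta}+\frac2z-\frac1{z-P(3)}\Big)\in\Big[\frac1{5s},\frac1s\Big].$$

Since $d\log m/dx=1/z$ and $w\ge m$, we obtain $d\log\alpha_x/dx\in[1/(10s),1/s]$. Choose $\delta$ so that $\alpha_0=1/2$. Then $\delta\le1/4$ and $\delta<\alpha_x<1$ throughout.

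If $x\le0$, then $\alpha_x\le1/2$. So $\alpha_x$ is a local, hence global, maximizer of both $g_{1/2}$ and $g_1$. Both maxima equal $g(\alpha_x)$.

If $x>0$, put $\omega=\alpha_x-1/2\ge x/(20s)$. We still have $\max g_1=g(\alpha_x)$. The function $g_{1/2}$ increases up to $1/2$, so it remains to bound it in two ranges.

- Let $1/2\le\alpha\le1/2+\omega/2$. On $[0,1]$ we have $-g''\ge v/3$, and $v=\nu(\delta w)^2\ge s/32$. Hence $g_{1/2}(\alpha)\le g(\alpha)\le g(\alpha_x)-cs\omega^2$.
- Let $\alpha\ge1/2+\omega/2$. The radicands in $g_{1/2}$ and $g$ differ by $P_x(B^c)(\alpha-1/2)^2/\theta$, and both are at most $\alpha^2/\theta$. Hence $g(\alpha)-g_{1/2}(\alpha)\ge p(\alpha-1/2)^2/(2\alpha)\ge p\omega^2/8$.

Therefore $\max g_1-\max g_{1/2}\ge cs\omega^2\ge cx^2/s$.

**(c)** Put $\delta=\sqrt s$, $m=P(3)/P(B)$ and $h=h_{\delta,1}$. We first show that

$$G(0)\ge\delta m-C_1s\ell.\tag{8}$$

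For KL, take $\beta=\ell$ in (2). Since $\mathbb E_Pe^{-\ell h}\le P(B)(1-m\ell\delta+\ell^2s+s/\theta)$, we get $G(0)\ge\delta m-\ell s-3s/(\theta\ell)$.

For $\chi^2$, take $\alpha=1$ in (3). The AM–GM inequality gives

$$G(0)\ge1-\sqrt{(1+u/\theta)(1-2m\delta+s)}\ge\delta m-s/2-s/\theta.$$

This proves (8).

Now let $-p\le x<0$, and put $\omega=\sqrt{p|x|/2}\le p$ and $Q=P_x(\cdot\mid B)+\omega(e_1-e_3)$. Then

$$\sum_i\frac{Q(i)^2}{P_x(i)}\le\frac{1+2\omega^2/p}{P_x(B)}\le\frac{1+|x|}{\theta+|x|}\le\frac1\theta.$$

So $Q$ is feasible for $\chi^2$. It is also feasible for KL, by Jensen's inequality. Thus $G(x)\le\delta(m-\omega)$. If $|x|\ge2(C_1+1)^2s\ell^2/p$, then $\delta\omega\ge(C_1+1)s\ell$, and (8) gives the claim. ∎

## Appendix C. Proofs of the Lower Bounds

**Lemma C.1.** Let $k\ge1$, $0<t\le p$ and $\gamma=\varphi/(10k)$. Let $\mathcal G\subseteq E_s$ have measure at least $\varphi/2$. There are $P\in\mathcal G$ and nodes

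$$x_1<\dots<x_k=0<x_{k+1}$$

such that $x_{k+1}-x_1\le t$, consecutive nodes are at least $\gamma t$ apart, and every $P_{x_i}$ lies in $\mathcal G$.

*Proof.* By Fubini's theorem, some chord of the simplex parallel to $e_2-e_1$ meets $\mathcal G$ in at least a fraction $\varphi/2$ of its length. In the parameter $x$, this chord has length at least $4p$. Covering it by intervals of length $t$, we find one that meets $\mathcal G$ in measure at least $\varphi t/4$.

Choose points of $\mathcal G$ in this interval greedily. The $\gamma t$-neighborhoods of $k$ points have total length at most $\varphi t/5$, so $k+1$ points can be chosen. Sort them and take the $k$-th as $P$. ∎

**Lemma C.2.** There is $\Gamma=\Gamma(k,\varphi)$ with the following property. Suppose a block oracle serves the rows $P_{x_i}$ of Lemma C.1. Let $h,h'\in\mathcal V$ satisfy $\mathsf{sp}(h-h')\le1$, and put $G(x)=\sigma_{P_x}(h)-\sigma_{P_x}(h')$. If $G(x_i)=0$ for $i\le k$ and $G(x_{k+1})\ge g\ge\Gamma\varepsilon$, then

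$$L^2N\ge p\,t^{-2}(g/\Gamma)^{2/k}.$$

*Proof.* We may assume that $N$ is an integer and pad each block to $N$ samples. The function $f(x)=\mathbb E_{P_x}[F(h)-F(h')]$ is then a polynomial. For complex $z$, Cauchy–Schwarz gives

$$|f(z)|\le L\Big(\sum_i|P_z(i)|\Big)^N\le L\Big(\sum_i\frac{|P_z(i)|^2}{P(i)}\Big)^{N/2}\le L\big(1+|z|^2/p\big)^{N/2}.$$

Thus $|f|\le2L$ on the disc of radius $R=\sqrt{p/N}$.

Suppose $t\le R/2$. By Cauchy's estimates, the Taylor polynomial of degree $k-1$ is within $4L(t/R)^k$ of $f$ on $[-t,t]$. We have $|f(x_i)|\le2\varepsilon$ for $i\le k$. The Lagrange basis polynomials for these $k$ nodes have absolute value at most $\gamma^{-(k-1)}$ at $x_{k+1}$. Hence

$$|f(x_{k+1})|\le\Gamma_0\big(\varepsilon+L(t/R)^k\big)$$

for some $\Gamma_0=\Gamma_0(k,\varphi)\ge2^k$. If $t>R/2$, the same bound holds because $|f(x_{k+1})|\le L$.

On the other hand, $f(x_{k+1})\ge g-2\varepsilon$. With $\Gamma=2\Gamma_0+4$ we obtain $g/\Gamma\le L(t/R)^k$. Raise this to the power $2/k$ and use $L^{2/k}\le L^2$. ∎

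**Proof of Theorem 4.1.** It suffices to prove the bound with exponent $1-2\kappa$, for $\kappa<1/2$. Put $s=\Delta^{1-\kappa}$.

If $s>S^{-7}$ and $S$ is large, then $\Delta=\varepsilon$ and $\Lambda\le\varepsilon^{-2}\le S^C$. The claim then follows from $L,N\ge1$.

So assume $s\le S^{-7}$. By Lemma 3.1(b), $E_s$ contains a set $\mathcal G$ of served rows with measure at least $\varphi/2$. Moreover,

$$\varepsilon\ell/s\le\Delta^\kappa\log(1/\Delta)\to0\quad\text{as }S\to\infty,\tag{9}$$

uniformly in $\varepsilon$. For block oracles, take $k=\lceil2/\kappa\rceil$.

*Block oracles, KL.* Apply Lemma C.1 with $t=3s/\gamma$, so that $3s\le x_{k+1}\le p$. By Lemma 3.2(a) and (9), Lemma C.2 applies with $h=h_{0,1}$, $h'=0$ and $g=cs/\ell\ge s^2$. Therefore

$$L^2N\ge cp\,s^{-2+4/k}\ge cp\,\Delta^{-2(1-2\kappa)}.$$

*Block oracles, $\chi^2$.* Apply Lemma C.1 with $t=C\sqrt{s\varepsilon}$. Choose $C$ so that $c(\gamma t)^2/s\ge\Gamma\varepsilon$, where $c$ is the constant in Lemma 3.2(b). By (9), $t\le s/20$ for large $S$. Lemma C.2 applies to the pair $h_{\delta,1},h_{\delta,1/2}$ with $g=\Gamma\varepsilon$, and gives

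$$L^2N\ge cp\,(s\varepsilon)^{-1}\varepsilon^{2/k}\ge cp\,(\varepsilon\Delta)^{-(1-\kappa)}.$$

*Mean-square oracles.* Apply Lemma C.1 with $k=2$ and $t=Cs\ell^2/(p\gamma)$, where $C$ is the constant in Lemma 3.2(c). For large $S$, $t\le p$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the oracle's transcript under $P$ and $P_{x_1}$. By Wald's identity,

$$\mathrm{KL}(\mathbb P\|\mathbb P')=\mathbb E_P\tau\cdot\mathrm{KL}(P\|P_{x_1})\le2Nt^2/p.$$

Put $Z=F(h_{\sqrt s,1})-F(h_{0,1})$. Its second moment is at most $L^2s$ under both laws. By Lemma 3.2(c) and (9), its two means differ by at least $s-4\varepsilon\ge s/2$. Factor $d\mathbb P-d\mathbb P'$ as a difference of squares and apply Cauchy–Schwarz:

$$\frac s2\le2L\sqrt s\,\Big(\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2\Big)^{1/2}\le2L\sqrt s\,\sqrt{\mathrm{KL}(\mathbb P\|\mathbb P')}.$$

Thus $L^2N\ge ps/(32t^2)\ge cp^3/(s\ell^4)\ge cp^3\Delta^{-(1-2\kappa)}$. ∎

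**Proof of Corollary 4.2.** Use states $0,\dots,S$. The actions at state $0$ have the given rows. Under every action, a state $1\le i<S$ moves to $i+1$, and state $S$ moves to $0$ or $1$ with probability $1/2$ each. The reward is the indicator of state $1$.

Since $\theta>1/2$, every admissible kernel gives both transitions out of $S$ probability at least $c>0$. Hence every induced chain is irreducible and hits state $1$ in expected time $O(S)$. This gives $\mathcal H=O(S)$.

In Algorithm 1 of [1], $Q_0=0$ and $Q_1=r/3$, so $\mathsf{sp}(h_1-h_0)=1/3$. The batch rule of their Theorem 4.5 therefore makes at least $L^2/\varepsilon^2$ oracle calls per row at iteration one. Let $N$ be the fixed block size or, in the second case, the supremum of $\mathbb E_P\tau$ over the served set. Apply Theorem 4.1 with $\Delta=\varepsilon$ and $S^C=\varepsilon^{-o(1)}$, and let $\kappa$ be arbitrarily small. ∎

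## Appendix D. Proof of Theorem 5.1

Here $a\lesssim a'$ means $a\le p^{-C}a'$. This absorbs powers of $S$, since $S\le1/p$. By continuity in $h$, it suffices to bound biases when $h\in\mathcal V$ has distinct entries, and we assume this below.

### D.1 Regularity of the Support Function

If $\min_iP(i)\ge p$ and $\eta=\|P'-P\|_1$, then

$$|\sigma_{P'}(h)-\sigma_P(h)|\lesssim\eta.\tag{10}$$

This is trivial for $\eta\ge p/2$. Otherwise, a law feasible for one center has divergence at most $\rho+O(\eta/p)$ from the other. Mixing it with that other center, with weight $O(\eta/p)$, makes it feasible by convexity.

Since $\mathbb E\|\hat P_n-P\|_1^2\le S/n$, the plug-in has bias $\lesssim n^{-1/2}$. This proves the theorem for block oracles when $d\le\varepsilon$.

The minimizer $q(P)$ defining $\sigma_P(h)$ is unique. It is the point mass at $\arg\min h$ if that is feasible. Otherwise every minimizer has divergence exactly $\rho$, and the divergence is strictly convex. Uniqueness and (10) imply that $q$ is continuous in the interior of the simplex.

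Let $d_h(P)\ge d(P)$ be the minimum of $|P(B)-\theta|$ over the $S+1$ sublevel sets $B$ of $h$.

**Lemma D.1.** Let $P_t$, $t\in[0,1]$, be a segment of $\ell_1$-length $\eta$ with all entries at least $p$. Suppose $d_h(P_t)$ vanishes at most finitely often. Then, outside a finite set of $t$,

$$\|\dot q\|_1\lesssim\eta\,d_h(P_t)^{-1/2}.$$

For $\chi^2$, suppose also that $d_h(P_t)\ge d/2>0$ throughout. Then $t\mapsto\sigma_{P_t}(h)$ has a Lipschitz derivative, with constant $\lesssim\eta^2/d$, and this derivative at $t=0$ is linear in $P_1-P_0$.

*Proof.* Where $P_t(\arg\min h)>\theta$, both $q$ and $\sigma$ are locally constant. Assume the opposite strict inequality, drop the subscript $t$, and put $\xi=\dot P/P$. Then $\|\xi\|_\infty\le\eta/p$.

*KL.* Here $q\propto Pe^{-\beta h}$, with $\beta\in(0,\infty)$ determined smoothly by $\mathrm{KL}(q\|P)=\rho$. Put

$$Z=\log(q/P)-\rho=-\beta\big(h-\sigma_P(h)\big),\qquad V=\mathbb E_qZ^2.$$

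We have $\mathbb E_qZ=0$, and $B=\{Z\ge-1\}$ is a sublevel set of $h$. Therefore

$$d_h(P)\le|P(B)/\theta-1|=\big|\mathbb E_q[e^{-Z}\mathbf 1_B-1+Z]\big|\le2V.\tag{11}$$

With $\zeta=\dot\beta/\beta$, differentiation gives $\dot q=q(\xi-\mathbb E_q\xi+\zeta Z)$. Differentiating the constraint gives $\zeta V=\mathbb E_q\xi-\mathbb E_q[\xi Z]$. Hence $\|\dot q\|_1\le\|\xi\|_\infty(3+V^{-1/2})$, and (11) proves the claim.

*$\chi^2$.* The KKT conditions give $q\propto P(\alpha-h)_+$. Its support is a sublevel set $B$ with at least two elements. Put $R=P(\cdot\mid B)$, $m=\mathbb E_Rh$, $v=\mathrm{Var}_Rh$ and $\nu=P(B)/\theta-1\in[d_h(P),\rho]$. Then

$$q=R\Big(1-\sqrt\nu\,\frac{h-m}{\sqrt v}\Big),\qquad \sigma=m-\sqrt{\nu v},\qquad \alpha=m+\sqrt{v/\nu},$$

and $\alpha$ maximizes (3). The conditions defining $B$ are semialgebraic in $t$, so $B$ changes finitely often.

On each piece, $\nu$ is affine with slope $O(\eta)$. For $j=1,2$, the $j$-th derivatives satisfy

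$$|R^{(j)}|\lesssim\eta^jR,\qquad |m^{(j)}|\lesssim\eta^j\sqrt v,\qquad |v^{(j)}|\lesssim\eta^jv.$$

The last bound follows from $v=\frac12\sum_{i,i'}R(i)R(i')(h(i)-h(i'))^2$. Also $|h-m|\le\sqrt{v/p}$ on $B$. Consequently

$$\|\dot q\|_1\lesssim\eta\nu^{-1/2},\qquad |\ddot\sigma|\lesssim\eta^2\nu^{-1}\sqrt{v/\nu}.$$

If $B\ne[S]$, then $\alpha\le\max h$, so $\sqrt{v/\nu}\le1$. If $B=[S]$, then $\nu=\rho$. In both cases $|\ddot\sigma|\lesssim\eta^2/d_h(P)$.

Finally, $\alpha$ is continuous across pieces, because it is determined by the ratio of the values of $q/P$ at the two lowest states. By the envelope formula, $\dot\sigma$ is the partial derivative in $t$ of the objective (3) at $\alpha$. It is therefore continuous in $t$ and linear in $\dot P$. ∎

From now on, $\min_iP(i)\ge2p$ and $d(P)\ge d$.

### D.2 Block Oracles for $\chi^2$ Sets

Let $d>\varepsilon$ and $\eta=\|P'-P\|_1$. For $\eta\le\min(d,p)$, Lemma D.1 gives

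$$\big|\sigma_{P'}(h)-\sigma_P(h)-\nabla_P\sigma_P(h)\cdot(P'-P)\big|\lesssim\eta^2/d.$$

For larger $\eta$, the same bound follows from (10). Take $P'=\hat P_N$. The linear term has mean zero, so the plug-in has bias $\lesssim1/(Nd)$. Thus $N\lesssim1/(\varepsilon d)$ suffices.

### D.3 Mean-Square Oracles

We claim that, for every $P'$, the function $h\mapsto\sigma_{P'}(h)-\sigma_P(h)$ has Lipschitz constant

$$\lesssim\min\{\sqrt\eta,\ \eta/\sqrt d\},\qquad\eta=\|P'-P\|_1.\tag{12}$$

This is trivial for $\eta>p$. Otherwise it suffices to bound $\|q(P')-q(P)\|_1$, since this difference is the gradient at almost every $h$.

If $\eta\le d$, integrate Lemma D.1 along the straight segment.

If $\eta>d$, pass through $P''=P+\eta(e_i-e_j)$, where $i=\arg\min h$ and $j=\arg\max h$. Both segments have length at most $3\eta$. Along each, the mass of every nonempty proper sublevel set changes by at least $\eta/2$. So on each segment

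$$\int_0^1d_h(P_t)^{-1/2}\,dt\le\sum_B\int_0^1|P_t(B)-\theta|^{-1/2}\,dt=O(S\eta^{-1/2}).$$

Lemma D.1 now gives (12).

In (7), $\mathbb EF(h)=\mathbb E\sigma_{\hat P_{2^J}}(h)$, so accuracy holds for some $J$ with $2^J\lesssim\varepsilon^{-2}$. The expected block size is at most $J+1$. By (12) and Minkowski's inequality,

$$L\lesssim\sum_{j=0}^J2^{j/2}\min\{2^{-j/4},\,2^{-j/2}d^{-1/2}\}\lesssim\frac{J+1}{\sqrt{\max\{\varepsilon,d\}}}.$$

The cost is therefore $\lesssim(J+1)^3/\max\{\varepsilon,d\}$.

### D.4 Block Oracles for KL Sets

Let $d>\varepsilon$ and $M=C\log(1/(pd))$, with $C$ large.

**Lemma D.2.** The function $\xi\mapsto\sigma_{P(1+\xi)}(h)$, defined for small real $\xi$ with $\mathbb E_P\xi=0$, extends holomorphically to the complex polydisc $\|\xi\|_\infty<R:=cd/M^2$. The extension is bounded by $O(1)$.

*Proof.* If $P(\arg\min h)>\theta$, the function is constant. Otherwise use $q,\beta,Z,V$ from Lemma D.1. By (11), $V\ge d/2$.

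Since $q=Pe^{Z}/\theta$, we have $Z\le\log(1/p)\le M$, and

$$\mathbb E_q\big[|Z|^3e^{|Z|/2};\,|Z|>M\big]\le\theta^{-1}\sup_{z\ge M}z^3e^{-z/2}\le d.$$

It follows that $V\le M^2+1$. It also follows that, for complex $|w|\le1/M$,

$$\mathbb E_q|Z|^3e^{|wZ|}=O(MV),\qquad \mathbb E_q(1+|Z|)e^{|wZ|}=O(M).$$

Put $\Phi(\xi,w)=\mathbb E_q[(1+\xi)e^{wZ}]$. Taylor expansion gives

$$\Phi=1+O\big(V|w|^2+M\|\xi\|_\infty\big),\qquad \partial_w\Phi=Vw+O\big(MV|w|^2+M\|\xi\|_\infty\big).$$

Restrict to $|w|\le c_1/M$ and $\|\xi\|_\infty\le c_1^2d/M^2$, with $c_1$ a small constant. There $\Phi=1+O(c_1^2)$, and

$$\Psi:=(1+w)\partial_w\Phi-\Phi\log\Phi=Vw+O(c_1^2V/M).$$

By Rouché's theorem, $\Psi(\xi,\cdot)$ has exactly one zero $w(\xi)$ in $|w|<c_1/M$. This zero is simple, hence holomorphic in $\xi$. By uniqueness, it is real when $\xi$ is real.

At the row $P(1+\xi)$ and the parameter $\beta(1+w)$, the objective (2) equals

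$$\sigma_P(h)-\frac{\log\Phi(\xi,w)}{\beta(1+w)}.$$

It is stationary exactly when $\Psi=0$. By concavity in the reciprocal parameter, a real stationary point is a maximum. Substituting $w=w(\xi)$ therefore gives the extension. It is bounded because $\rho=\mathbb E_q\log(q/P)\le\beta\,\mathsf{sp}(h)\le\beta$. ∎

**The remainder.** Let $T_K$ be the Taylor polynomial of this extension, of total degree $K$. For every distribution $P(1+\xi)$,

$$|\sigma_{P(1+\xi)}(h)-T_K(\xi)|\le C\,(2\|\xi\|_\infty/R)^{K+1}.$$

Indeed, Cauchy's estimates on complex lines bound the homogeneous term of degree $j$ by $C(\|\xi\|_\infty/R)^j$. When $\|\xi\|_\infty\le R/2$, sum the tail. Otherwise, bound $\sigma$ and $T_K$ separately.

Put $\xi_n=(\hat P_n-P)/P$. Hoeffding's inequality gives $\mathbb E\|\hat P_n-P\|_\infty^j\le S(j/n)^{j/2}$ for $j\ge2$. So for $n\ge n_*:=\lceil4(K+1)/(pR)^2\rceil$,

$$|\mathbb E\sigma_{\hat P_n}(h)-\mathbb ET_K(\xi_n)|=O(S2^{-K}).\tag{13}$$

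**Cancellation.** Expand a monomial of degree $j\ge1$ in $\xi_n$ as a sum over sample indices. Only terms in which every index occurs at least twice have nonzero mean. The mean is thus a polynomial in $1/n$ of degree at most $j-1$, with no constant term.

Hence $\mathbb ET_K(\xi_n)$ is a polynomial in $1/n$ of degree less than $K$, with constant term $\sigma_P(h)$. The weights in (6) are the Lagrange weights for evaluation at zero, so

$$\sum_jw_j\,\mathbb ET_K(\xi_{n_j})=\sigma_P(h).\tag{14}$$

**The weights.** Take $N=2K^5+K^2n_*$. Then $n_j\ge n_*$ and $j^2\le y_j\le j^2+1/K$. Consequently

$$|w_j|\le\Big(\frac{1+1/K}{1-1/(3K)}\Big)^{K-1}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}\le4\cdot\frac{2(K!)^2}{(K-j)!\,(K+j)!}\le8.$$

So (6) is a block oracle with $L\le8K$. By (13) and (14), its bias is $O(KS2^{-K})$, which is at most $\varepsilon$ for $K=\lceil C\log(S/\varepsilon)\rceil$. Since $d>\varepsilon$, its cost is $\lesssim\log^C(2/\varepsilon)/d^2$. This completes the proof of Theorem 5.1. ∎
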